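# Mapping Unlabeled Markov Decision Processes with Two Robots in Θ(n³) Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that cannot recognize states and cannot be reset may still learn its environment, provided that it can leave a marker behind and find it again. Bender and Slonim showed in 1994 that two robots can map any strongly connected deterministic environment with $n$ indistinguishable states and $d$ actions in $O(d^2n^5)$ expected moves. The optimal number of moves has remained open. We show that it is $\Theta(n^3)$ for every fixed $d\ge2$. Our algorithm, ReturnMap, never outputs a wrong map, does not know $n$, and makes $O(d^2n^3)$ moves in expectation. Every algorithm needs $\Omega(dn^3)$. The main tool has a parallel in safe exploration: we sample where returning is uncertain, and we prove that when no such place is left, there is a region from every point of which a short return is predicted. For one robot with one pebble that must never be lost, we reduce the best known bound from $O(d^2n^8)$ to $O(d^2n^5\log n)$ moves, given $n$ up to a constant factor. Our bounds count interactions with the environment. The computation between moves is exponential.

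## 1 Introduction

Most exploration algorithms assume that the agent knows which state it is in, or that it can be returned to a starting state. A robot in a building of identical rooms and one-way doors has neither ability. After passing through a new door, it does not know where it is, whether it has been there before, or how to get back.

In this paper, we determine how much experience is needed to map such an environment when a second robot is available as a marker. We also study the harder case in which the marker is a pebble. A pebble cannot follow its owner, so dropping it is safe only if a return route is known.

**Related Work.** If states have visible names, walking to the nearest untried action maps a deterministic environment in $O(dn^2)$ moves. Finer bounds were studied by Deng and Papadimitriou [6]. Without names, learning from observations alone can take exponentially many experiments [1]. Rivest and Schapire [12] learn automata without a reset, but need a teacher who supplies counterexamples. In undirected graphs one marker suffices, because every step can be undone [7].

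For directed graphs, Bender and Slonim [4] replaced the teacher with a second robot and obtained $O(d^2n^5)$ expected moves. Bender, Fernández, Ron, Sahai and Vadhan [3] showed that one robot with one pebble needs only $O(d^2\hat n^2n^6)$ moves if it knows a bound $\hat n\ge n$. Both algorithms run in polynomial time. To our knowledge, neither move bound has been improved or matched by a lower bound. We use two devices from these papers: letting one robot lead while the other waits [4], and repeating a word until the walk must be periodic [3].

Our analysis shares its emphasis on returnability with the SafeMDP algorithm of Turchetta, Berkenkamp and Krause [13], which builds on the ergodicity requirement of Moldovan and Abbeel [11]. SafeMDP expands only into states that it can reach and return from, and it samples where its model is most uncertain. Its proof bounds the number of uncertain samples by an information budget, and then uses a closure argument to show that nothing reachable was missed. There the transitions are known and the states are visible. Here the return routes are themselves unknown.

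Our model of uncertainty is the version space of the halving algorithm [2, 10]. Querying either a disputed point or a certificate for the majority prediction is a standard technique in exact learning [8, 9]. In our setting the queries cannot be asked at will, because each one moves the robots to an unknown place.

**Contribution.** We prove the following bounds on the number of moves.

| Setting | Previous | This paper | Lower bound (this paper) |
|---|---|---|---|
| Two robots, expected | $O(d^2n^5)$ [4] | $O(d^2n^3)$ | $\Omega(dn^3)$ |
| One robot, one pebble | $O(d^2\hat n^2n^6)$ [3] | $O(d^2\hat n\,n^4\log n)$ | $\Omega(dn^3)$ |

The first row settles the two-robot problem, up to a constant factor, for every fixed $d\ge2$. A deterministic variant loses at most a logarithm. Three things are left open: the factor $d$ in the first row, the gap in the second row, and whether these move counts can be attained with polynomial computation.

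## 2 Problem Statement

The environment is a finite deterministic Markov decision process (MDP) $\langle\mathcal S,\mathcal A,f\rangle$ with $n\ge2$ states and $d\ge2$ actions. Every action is available in every state, and the transition function $f$ is unknown.

A *word* is a finite sequence of actions. We write $s\cdot w$ for the state reached from $s$ by the word $w$. We write $w_{\le i}$ for the first $i$ actions of $w$ and $w_{>i}$ for the rest. The prefixes of $w$ include the empty word and $w$ itself.

**Assumptions on the environment.** The MDP is strongly connected, and all states look the same. A *move* is one action taken by one robot. We consider two kinds of learner.

- *Two robots* start in the same state and are under common control. After each move they observe only whether they are in the same state. They know nothing about $n$.
- *One robot with a pebble* may drop the pebble or pick it up at its current state. It observes only whether the pebble lies there. It knows a bound $\hat n\ge n$.

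**Goal.** The learner must halt and output a copy of $(\mathcal S,f)$, up to renaming the states. Its cost is the number of moves. If states or actions also carry deterministic rewards or observations, these can be read off the finished map in $O(dn^2)$ further moves.

## 3 ReturnMap Algorithm

We first describe the two-robot algorithm. It maintains all small environments that agree with its observations. Whenever they disagree about whether a short walk returns to its starting point, it tests that walk. Otherwise, their common predictions describe either a complete map or more states than can exist. In both cases a short experiment is likely to finish the task or refute almost all of them.

> **Algorithm 1** (ReturnMap)
>
> **Inputs:** actions $\mathcal A$, tolerance $\epsilon=\epsilon(N)\le1/10$.
>
> **for** $N=2,4,8,\dots$ **do**
>
> 1. Let $V$ be the set of all hypotheses with $N$ states.
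> 2. **while** $V\ne\emptyset$ and fewer than $16dN$ path or crowd trials have been made for this $N$ **do**
>    - **if** some loop is uncertain, test it;
>    - **else if** there is a long path, make a path trial;
>    - **else** compute $u,h,x_k,y_k,\tau$ from Lemma 2;
>      - **if** $h\ge2N$, make a crowd trial;
>      - **else** make a sweep, and halt with the map if it succeeds;
>    - update $V$.

**Initialization.** We call the work for one value of $N$ a *stage*. A hypothesis $g$ consists of a transition table on $\{1,\dots,N\}$ and a current state $s_g$. A stage starts with all $N^{dN}$ tables and $s_g=1$.

The robots are together at the beginning and end of every iteration. After an iteration we delete each hypothesis that would have produced different observations, and we advance the current states of the others.

**Classification.** For words $v,v'$, let
$$
\Delta(v,v')=\frac{|\{g\in V: s_g\cdot v\ne s_g\cdot v'\}|}{|V|}.
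$$
A *loop* is a pair of words $(v,w)$ with $|vw|\le6N$. It is *uncertain* if $\epsilon<\Delta(v,vw)<1-\epsilon$.

To *test* $(v,w)$, both robots take $v$. The leader then takes $w$ while the follower waits, and finally the follower takes $w$. This costs $2|vw|$ moves. It reveals after which prefixes of $w$ the walk is back at its starting point.

A *long path* is a pair $(z,y)$ with $|z|\le2N-2$ and $|y|=2N-1$ such that the $2N$ words $zy_{\le i}$, for $0\le i<2N$, have pairwise distance $\Delta\ge1-\epsilon$.

**Returnable words.** Suppose that there is no uncertain loop and no long path. Lemma 2 then provides:

- a word $u$, which leads to a *base* state $b$;
- access words $x_1,\dots,x_h$;
- predicted return words $y_1,\dots,y_h$;
- a predicted transition table $\tau:\{1,\dots,h\}\times\mathcal A\to\{1,\dots,h\}$.

Two routines start with both robots at $b$.

- $\mathrm{Home}(k)$ tests the word $x_ky_k$ at $b$. It passes if $b\cdot x_ky_k=b$.
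- $\mathrm{Compare}(k,v)$ is used only after $\mathrm{Home}(k)$ has passed. Both robots take $x_k$. The leader takes $y_kv$, and they note whether they *meet*, meaning that they are together at that moment. The follower then takes $y_kv$.

After $\mathrm{Compare}(k,v)$ the robots go back to $b$. They use $y_l$ if $v=x_l$, and otherwise they use $y_k$ if they met. In the remaining case the iteration ends.

**Sampling.** The other three experiments are as follows.

- *Path trial.* Choose $i\in\{0,\dots,2N-1\}$ uniformly and test $(zy_{\le i},y_{>i})$.
- *Crowd trial.* Take $u$ and run $\mathrm{Home}(k)$ for all $k\le2N$. Choose $k\le2N$ uniformly and run $\mathrm{Compare}(k,x_l)$ for all other $l\le2N$. Stop at the first failed Home or the first meeting.
- *Sweep.* Take $u$ and run $\mathrm{Home}(k)$ for all $k\le h$. Run $\mathrm{Compare}(\tau(k,a),x_ka)$ for all $k$ and $a$. Stop at the first failed Home or the first missed meeting. If there is none, the sweep succeeds. In that case run $\mathrm{Compare}(k,x_l)$ for all $k,l$, identify the indices that meet, and output $\tau$ on the resulting classes.

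**A single pebble.** A pebble cannot be recalled after a failed test, so a return that is merely predicted is not good enough. The robot therefore drops it only on a closed walk obtained by repeating some word $x$.

Before moving, the robot uses $V$ to simulate this walk. It keeps extending $x$ toward unexplored actions for as long as the outcome is predictable, and executes only the final word. The full procedure is in Appendix B.

## 4 Theoretical Results

The first lemma is the information budget. We call an iteration a *surprise* if at most a $3\epsilon$ fraction of $V$ survives it.

**Lemma 1.** *If $N\ge n$, then $V$ never becomes empty. For every $N$, a stage contains at most $1+dN\ln N/\epsilon$ tests of uncertain loops and at most $1+dN\ln N/\ln\frac1{3\epsilon}$ surprises.*

The second lemma describes what is left when nothing is uncertain.

**Lemma 2 (Returnability).** *Suppose that $V\neq\emptyset$, that $\epsilon\le1/10$, and that there is no uncertain loop and no long path. Then there are $h\ge1$, words $u,x_1,\dots,x_h,y_1,\dots,y_h$ with $|ux_k|,|y_k|\le2N-2$, and a table $\tau$, such that for all $k\ne l$ and all actions $a$,*

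1. $\Delta(ux_ky_k,\,u)\le\epsilon$,
2. $\Delta(ux_k,\,ux_l)\ge1-2\epsilon$,
3. $\Delta(ux_ka,\,ux_{\tau(k,a)})\le3\epsilon$.

Returnability plays two roles. The robots can only observe whether a walk revisits a state, but a return word lets them compare the endpoints of two different walks. Return words also stop errors from accumulating. A short loop that is predicted with error $2\epsilon$ is not uncertain, so its error is in fact at most $\epsilon$. These two facts lead to our main result.

**Theorem 1.** *Every map output by Algorithm 1 is correct.*

1. *With $\epsilon=1/(10\sqrt N)$, it halts after $O(d^2n^3)$ moves in expectation.*
2. *With $\epsilon=1/(10N)$, it is deterministic and halts after $O(dn^3(d+\log n))$ moves.*

In the randomized version, $O(n^2)$ moves typically buy $\Omega(\log n)$ bits when $d$ is fixed, and a map has $O(n\log n)$ bits. This is why no logarithm appears.

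**Theorem 2.** *There is a deterministic algorithm for one robot with one pebble that, given $\hat n\ge n$, outputs a correct map after $O(d^2\hat n\,n^4\log n)$ moves. The robot recovers the pebble after every drop.*

## 5 Hard Instances

We now show that the exponent in Theorem 1 is optimal. The construction forces a long walk for every equality test. The counting step is related to lower bounds for clustering with same-cluster queries [5].

**Theorem 3.** *Let $n\ge64$ and $d\ge2$. Consider a randomized learner that knows $n$, has $p$ robots and pebbles in total, and observes which of them share a state. On some strongly connected environment with $n$ states, the probability that it outputs a correct map within $dn^3/(4096p)$ moves is less than $1/50$.*

*Proof.* Let $K$ be the largest power of two with $K\le n/8$. Then $K\ge8$ and $K>n/16$.

Take a complete binary tree with $2K$ leaves, whose edges are labeled by two of the actions. Call $K$ leaves *sources* and the other $K$ *targets*. The remaining $L=n-4K+1\ge n/2$ states form a corridor.

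Every action advances along the corridor, and its last state leads to the root. Every action at a target, and every unused action at an inner node of the tree, leads to the start of the corridor. Each of the $M=dK$ source–action pairs $e$ leads to an independent uniformly random target $\theta(e)$. The environment is strongly connected for every $\theta$. All robots and pebbles start at the beginning of the corridor.

Fix the learner's random bits. Without knowing $\theta$, we can track every robot and pebble as being either at a known state or at $\theta(e)$ for a known $e$. To simulate the observations, it is enough to ask at most $p$ questions whenever a robot arrives at a target. Each question has the form "$\theta(e)=t$?" or "$\theta(e)=\theta(e')$?".

Each arrival is preceded by a separate passage of that robot through the corridor. Within the allowed number of moves, the number of questions is therefore at most
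$$
\frac pL\cdot\frac{dn^3}{4096p}\le\frac{dn^2}{2048}\le Q:=\frac{MK}8 .
$$

Omit every question whose positive answer follows by transitivity from earlier ones. Each remaining positive answer joins two components of a graph on the $M$ pairs and $K$ targets. Distinct targets are never joined, so there are at most $M$ positive answers. Since $Q\ge M$, the number of possible answer sequences is at most
$$
\sum_{j\le M}\binom Qj\le(\mathrm eQ/M)^M=(\mathrm eK/8)^M .
$$

Each sequence determines at most one output. An output is correct for at most $n$ values of $\theta$, because choosing which of its states is the root determines $\theta$. There are $K^M$ equally likely values of $\theta$, and $M>n/8$. The success probability is thus at most $n(\mathrm e/8)^{n/8}<1/50$. Averaging over the random bits and fixing a worst $\theta$ proves the claim. ∎

**Corollary 1.** *For every fixed $d\ge2$, the optimal worst-case expected number of moves for two robots to map an $n$-state environment is $\Theta(n^3)$.*

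## 6 Conclusion

We determined the number of moves that two robots need to map an unlabeled deterministic MDP with a fixed number of actions, and we improved the single-pebble bound by nearly a factor $n^3$. Both algorithms organize exploration around the ability to return. It remains open whether $O(dn^3)$ moves suffice for growing $d$, whether polynomial computation can achieve the same rates, and whether a pebble is inherently less efficient than a second robot.

## A Preliminary lemmas

**Lemma 3.** *$\Delta$ satisfies the triangle inequality, and $\Delta(vw,v'w)\le\Delta(v,v')$.*

*Proof.* Both statements hold for the indicator of $s_g\cdot v\neq s_g\cdot v'$ for each $g$, because transitions are deterministic. Average over $g$. ∎

**Lemma 4.** *In a list of $2N$ items with at most $N$ distinct values, at least $N$ items equal a later item. Consequently, if $\epsilon\le1/(10N)$, no $2N$ words have pairwise distance at least $1-2\epsilon$.*

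*Proof.* Each value has only one last occurrence, which proves the first claim. Given $2N$ words, every hypothesis therefore has at least $N$ pairs with equal endpoints. If all distances were at least $1-2\epsilon$, the average number of such pairs would be at most $2\epsilon\binom{2N}2<N$. ∎

**Proof of Lemma 1.** If $N\ge n$, label the true states so that the robots start the stage at state $1$, and add $N-n$ arbitrary states. This hypothesis is never deleted.

Initially $\ln|V|=dN\ln N$. Either outcome of an uncertain loop multiplies $|V|$ by less than $1-\epsilon\le \mathrm e^{-\epsilon}$. A surprise multiplies it by at most $3\epsilon$. The stage ends once $|V|<1$. ∎

**Proof of Lemma 2.** Since no loop is uncertain,
$$
\Delta(v,v')\le\epsilon\quad\text{or}\quad\Delta(v,v')\ge1-\epsilon
\qquad\text{whenever $v$ is a prefix of $v'$ and }|v'|\le6N. \tag{1}
$$

*A closed set of words.* Call a word *simple* if its distinct prefixes have pairwise distance at least $1-\epsilon$. The empty word is simple, and so is every prefix of a simple word. As there is no long path, simple words have length at most $2N-2$.

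For a simple word $z$ and an action $a$, put $z\circ a=za$ if $za$ is simple. Otherwise, (1) gives a prefix of $z$ within distance $\epsilon$ of $za$, and we let $z\circ a$ be the shortest such prefix. In both cases $z\circ a$ is simple and
$$
\Delta(za,\,z\circ a)\le\epsilon. \tag{2}
$$

This defines a finite directed graph on the simple words. Let $Z$ be a strongly connected component with no outgoing edge, and let $u$ be a shortest word in $Z$.

Every word in $Z$ has $u$ as a prefix. To see this, follow edges from $u$. Each edge either extends the word or truncates it to a word of $Z$, which has length at least $|u|$.

*Short returns.* We show that every $z\in Z$ has a word $y$ with $|y|\le2N-2$ and $\Delta(zy,u)\le\epsilon$. We use induction on the graph distance from $z$ to $u$. For $z=u$, take the empty word.

Otherwise choose $a$ such that $z'=z\circ a$ is closer to $u$. Let $y'$ be the word for $z'$, and put $y=ay'$. By (2) and Lemma 3,
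$$
\Delta(zy,u)\le\Delta(zay',z'y')+\Delta(z'y',u)\le2\epsilon .
$$
Since $u$ is a prefix of $zy$ and $|zy|\le4N$, statement (1) improves this to $\Delta(zy,u)\le\epsilon$.

If $|y|\le2N-2$, we are done. Otherwise $|y|=2N-1$. The pair $(z,y)$ is not a long path, so by (1) there are $i<j$ with $\Delta(zy_{\le i},zy_{\le j})\le\epsilon$. The shorter word $y''=y_{\le i}y_{>j}$ satisfies $\Delta(zy'',u)\le2\epsilon$ by Lemma 3. Applying (1) again gives $\Delta(zy'',u)\le\epsilon$.

*Comparing two words.* Let $z,z'\in Z$. Write $z'=ux'$, and let $y$ be the return word of $z$. Then $\Delta(zyx',z')\le\epsilon$ by Lemma 3. The word $z$ is a prefix of $zyx'$, whose length is at most $6N$. By (1) and the triangle inequality,
$$
\Delta(z,z')\le2\epsilon\quad\text{or}\quad\Delta(z,z')\ge1-2\epsilon. \tag{3}
$$

Choose a maximal subset $\{ux_1,\dots,ux_h\}$ of $Z$ with pairwise distances at least $1-2\epsilon$, and let $y_k$ be the return word of $ux_k$. This gives claims 1 and 2.

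By maximality and (3), the word $(ux_k)\circ a\in Z$ is within $2\epsilon$ of some $ux_l$. Put $\tau(k,a)=l$. Together with (2), this gives claim 3. ∎

## B Safety

We first check that the two robots keep track of the base.

**Lemma 5.** *During a crowd trial or a sweep, every routine starts at $b$ and costs at most $16N$ moves. In $\mathrm{Compare}(k,v)$ the robots meet if and only if $b\cdot x_k=b\cdot v$. These statements hold in the true environment and in every hypothesis that agrees with the observations so far.*

*Proof.* A passed Home ends at $b$. In $\mathrm{Compare}(k,v)$, the follower waits at $b\cdot x_k$ and the leader reaches $b\cdot x_ky_kv=b\cdot v$. The follower then joins it there.

If $v=x_l$, the word $y_l$ leads back to $b$ because $\mathrm{Home}(l)$ passed. If the robots met, the word $y_k$ does. Including this return, each robot makes at most $2N+4N+2N$ moves. ∎

The rest of this appendix defines the single-pebble algorithm. It uses stages $N=2,4,\dots$ and the same sets $V$. A stage consists of *phases* and ends when $V$ is empty. The robot holds the pebble between phases. We will see that the algorithm halts in or before the first stage with $N\ge n$, so that always $N<2n\le2\hat n$.

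**Certified closed walks.** For a nonempty word $x$, the routine $\mathrm{Circle}(x)$ carries the pebble along $x^{2\hat n}$ and drops it. It then repeats $x$ until the pebble is seen at the end of a copy, and picks it up. The number of these last copies is the *period* $p$.

The robot now knows a closed walk $C=x^p$ of length $\Lambda=p|x|$. We index its *positions* modulo $\Lambda$. Position $j$ has a state $c(j)$ and *carries* the action taken next.

The routine $\mathrm{Look}(i)$ walks along $C$ to position $i$ and drops the pebble. It makes one lap and picks the pebble up. This reveals $\{j:c(j)=c(i)\}$ in at most $2\Lambda$ moves.

**Lemma 6.** *$\mathrm{Circle}(x)$ terminates with $p\le n$. A pebble dropped on a closed walk is recovered within one lap of that walk.*

*Proof.* After $2\hat n\ge n$ iterations, the map $s\mapsto s\cdot x$ is on one of its cycles, whose length is at most $n$. The second claim is immediate. ∎

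The same argument applies to each hypothesis $g$, since $N\le2\hat n$. We write $p_g$ and $c_g(j)$ for its period and states, and $O_g(i)=\{j:c_g(j)=c_g(i)\}$.

**Planning a phase.** Start with $x$ equal to a single action, and apply the first of the following four cases that holds. No move is made until a case says *execute*, and that execution is the whole phase.

*Case 1. No period is shared by at least $0.9|V|$ hypotheses.* Execute $\mathrm{Circle}(x)$.

Otherwise let $p$ be that shared period. Every execution below begins with $\mathrm{Circle}(x)$ and stops immediately if the observed period is not $p$.

*Case 2. For some position $i$, no set is shared as $O_g(i)$ by at least $0.9|V|$ hypotheses of period $p$.* Execute $\mathrm{Look}(i)$.

Otherwise every position $i$ has a predicted set $O(i)$ such that
$$
V_i=\{g\in V:p_g=p,\ O_g(i)=O(i)\}
$$
has at least $0.9|V|$ elements.

**Lemma 7.** *The sets $O(i)$ partition the positions into $h\le2N$ classes.*

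*Proof.* Clearly $i\in O(i)$. If $j\in O(i)$, choose $g\in V_i\cap V_j$. Then $O(j)=O_g(j)=O_g(i)=O(i)$, so the sets form a partition.

Choose one position from each class. By averaging, some hypothesis belongs to $V_i$ for at least $0.9h$ of the chosen positions. It assigns distinct states to those positions, so $0.9h\le N$. ∎

We *shorten* a stretch of consecutive positions as follows. From the current position $j$, *jump* to the last position $j'$ of the stretch that lies in $O(j)$. Stop if $j'$ is the end of the stretch. Otherwise output the action carried by $j'$ and continue from $j'+1$.

Each class is met at most once, so the resulting word has fewer than $h$ actions. A jump is *valid* if $c(j)=c(j')$. If all jumps are valid, the shortened word leads from the first state of the stretch to the last.

The jumps cover disjoint intervals, so they can all be *checked* in one pass along $C$. For each nontrivial jump, drop the pebble at $j$ and look for it at $j'$. If it is there, pick it up. If it is not, follow $C$ until it is found and end the phase.

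*Case 3. There are a position $i$ and an action $a$ such that no position of $O(i)$ carries $a$.* Shorten the stretch from position $|x|$ to position $i$, obtaining a word $y$. Let $W$ be the set of hypotheses in $V_i$ in which all these jumps are valid.

- If $|W|\ge|V|/2$, replace $x$ by $xya$ and plan again from Case 1.
- Otherwise, execute the check of these jumps, followed by $\mathrm{Look}(i)$.

*Case 4. Every class carries every action.* For each class and action, mark one position of that class carrying that action. Keep the actions at the marks and shorten all stretches between them. This gives a word $C'$ of length at most $dh^2$.

Execute the check of all jumps. If they are valid, $C'$ is a closed walk from the first mark. Each of its steps copies the action at some position $j$ of $C$ and is taken from $c(j)$.

Now run Look along $C'$, each time at a step whose state has not yet been identified. After at most $n$ runs, all equalities between states on $C'$ are known. If every state on $C'$ is seen to use all $d$ actions, output this map and halt.

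**Lemma 8.** *The pebble is recovered after every drop, and every map that is output is correct.*

*Proof.* Each drop is made in Circle, on $C$, or on $C'$ after all its jumps have been checked. The robot stays on that walk until it recovers the pebble, so Lemma 6 applies.

An output consists of observed transitions on a nonempty set of states that is closed under all actions. By strong connectivity, that set is $\mathcal S$. ∎

## C Completeness

**Lemma 9.** *In Algorithm 1:*

1. *A path or crowd trial costs $O(N^2)$ moves. If $N\ge n$, it is a surprise with probability at least $1/2$, conditionally on the past.*
2. *An unsuccessful sweep costs $O(dN^2)$ moves and is a surprise.*
3. *A successful sweep costs $O(dN^2+N^3)$ moves and outputs a correct map.*

*Proof.* The costs follow from Lemma 5. All fractions below refer to $V$ at the start of the iteration.

Consider a path trial with $N\ge n$. By Lemma 4, with probability at least $1/2$ the true state after $zy_{\le i}$ equals the true state after $zy_{\le j}$ for some $j>i$. The robots observe this. By the definition of a long path, at most an $\epsilon$ fraction of $V$ agrees.

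A failed Home leaves at most an $\epsilon$ fraction, by claim 1 of Lemma 2. Suppose instead that every Home in a crowd trial passes, and that $N\ge n$. By Lemma 4, at least $N$ of the $2N$ states $b\cdot x_k$ equal another one. A meeting therefore occurs with probability at least $1/2$. By Lemma 5 and claim 2 of Lemma 2, it leaves at most a $2\epsilon$ fraction.

In a sweep, a missed meeting leaves at most a $3\epsilon$ fraction, by Lemma 5 and claim 3 of Lemma 2. If the sweep succeeds, then
$$
b\cdot x_ka=b\cdot x_{\tau(k,a)}\qquad\text{for all }k,a .
$$
Hence $\{b\cdot x_k:k\le h\}$ is closed under all actions and equals $\mathcal S$. The final comparisons determine exactly which indices name the same state. This argument does not require $N\ge n$. ∎

**Lemma 10.** *In the single-pebble algorithm, planning terminates with $|x|\le1+4dN^3$.*

*Proof.* For $g\in V$ and $s\le N$, let $E_g(s,x)$ be the set of state–action pairs that $x$ uses from $s$ in $g$. Put
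$$
\Psi(x)=\sum_{g\in V}\sum_{s\le N}|E_g(s,x)|\le dN^2|V|.
$$
Extending $x$ never decreases any term.

Suppose that Case 3 replaces $x$ by $xya$, and let $g\in W$. Starting from $c_g(0)$, the word $xy$ ends at $c_g(i)$, because all jumps are valid in $g$. Since $g\in V_i$, the positions with this state are exactly those in $O(i)$, and none of them carries $a$.

Thus $(c_g(i),a)$ belongs to $E_g(c_g(0),xya)$ but not to $E_g(c_g(0),x)$. Each extension therefore increases $\Psi$ by at least $|V|/2$. There are at most $2dN^2$ extensions, and each adds at most $h\le2N$ actions. ∎

**Lemma 11.** *A phase costs $O(d\hat nN^3)$ moves. Unless it outputs a map, it leaves at most $0.9|V|$ hypotheses.*

*Proof.* By Lemma 6, Circle costs at most $3\hat n|x|$ moves. Checking jumps and running Look on $C$ cost $O(\Lambda)=O(n|x|)$. The runs of Look on $C'$ cost $O(ndN^2)$ in total. Lemma 10 now gives the bound on moves.

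In Cases 1 and 2, every possible outcome is shared by fewer than $0.9|V|$ hypotheses. In Cases 3 and 4, an unexpected period leaves at most $0.1|V|$. So does a failed jump from $j$, since it excludes all of $V_j$.

In Case 3, an unexpected result of $\mathrm{Look}(i)$ excludes $V_i$. If everything is as predicted, only $W$ survives, and $|W|<|V|/2$ because the phase was executed.

In Case 4, suppose that all jumps are valid but some state $c(j)$ on $C'$ lacks an action $a$. The class $O(j)$ contains a marked position $m$ carrying $a$, and that step belongs to $C'$. The robot has therefore observed $c(m)\ne c(j)$, which excludes all of $V_j$. ∎

## D Main results

**Proof of Theorem 1.** Correctness follows from Lemma 9.

*Randomized version.* Let $\epsilon=1/(10\sqrt N)$, so that $3\epsilon\le N^{-1/2}$. By Lemmas 1 and 9, every stage contains:

- at most $1+10dN^{3/2}\ln N$ tests of uncertain loops, each costing at most $12N$ moves;
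- at most $16dN$ path or crowd trials, each costing $O(N^2)$;
- at most $2dN+1$ unsuccessful sweeps, each costing $O(dN^2)$;
- at most one successful sweep.

A stage therefore always costs $O(d^2N^3)$ moves.

If $N\ge n$, then $V$ cannot become empty. Such a stage ends without a map only if it makes $16dN$ trials, of which at most $2dN+1\le3dN$ are surprises. Each trial is a surprise with conditional probability at least $1/2$. By comparison with a binomial variable and Hoeffding's inequality, the stage fails with conditional probability at most
$$
\Pr\big[\mathrm{Bin}(16dN,\tfrac12)\le3dN\big]\le \mathrm e^{-25dN/8}<\tfrac1{16}.
$$

Let $N_0<2n$ be the first stage with $N_0\ge n$. The stages before it cost $O(d^2n^3)$ in total. The expected cost of the others is at most
$$
\sum_{j\ge0}16^{-j}\,O\big(d^2(2^jN_0)^3\big)=O(d^2n^3).
$$

*Deterministic version.* Let $\epsilon=1/(10N)$. By Lemma 4, there is never a long path, and Lemma 2 always gives $h<2N$. No random trial is made.

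By Lemmas 1 and 9, a stage has at most $1+10dN^2\ln N$ tests of uncertain loops and at most $dN+1$ unsuccessful sweeps. It costs $O(dN^3\log N+d^2N^3)$ moves. In stage $N_0$ the set $V$ cannot become empty, so this stage, if reached, outputs a map. Summing over the stages proves the bound. ∎

**Proof of Theorem 2.** Safety and correctness follow from Lemma 8. Since a stage starts with $|V|=N^{dN}$, Lemma 11 shows that it has $O(dN\log N)$ phases. It therefore costs $O(d^2\hat nN^4\log N)$ moves.

In the first stage with $N\ge n$, the true environment is never deleted from $V$. That stage, if reached, must end by outputting a map. Summing over the stages $N<2n$ gives $O(d^2\hat n\,n^4\log n)$ moves. ∎
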